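# The Cost of Ignoring Aggregate Inventory in Dynamic Pricing of Vertically Differentiated Products

Claude

*Autonomous unpublished manuscript*

Akçay, Natarajan and Xu (2010) showed that optimal prices of vertically differentiated perishable products respond to aggregate inventories. We ask how much revenue is lost without this dependence in their model, with uniform quality sensitivities and a constant arrival probability. We consider policies in which each price is a function of time and a nonincreasing function of the product's own stock. Take $T$ periods, arrival probability $1/2$, and $T/(8n)$ units of each of $n$ equally spaced qualities, with $n$ above an absolute constant. We prove that every such policy earns $\Omega(n\log T)$ less than the optimum if $n\le T^{1/7}$, and $\Omega(T^{1/6})$ less if $n\ge T^{1/6}$. The same holds for greedy pricing from any separable, nondecreasing, concave approximation of the value function. Conversely, for a fixed arrival probability, we construct such a policy that loses $O(\min\{n\log T,\ T^{1/4}\log T\})$ for all inventories and all qualities in $(0,1]$. The first lower bound is therefore tight. For single-unit products, the worst-case loss of the best preannounced price calendar lies between orders $T^{1/6}$ and $T^{1/4}\log T$.

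*Key words:* dynamic pricing, vertical differentiation, inventory aggregation, separable approximation, price calendars, lower bounds

## 1. Introduction

A firm with many perishable products has good reasons to manage them one at a time. A hotel may give each room type a table that lists its price by date and remaining rooms. A theater whose seats all differ may publish a price calendar for each seat. Such rules need no coordination during the season. They also arise when an analyst approximates the value function by a sum of one term per product.

Akçay et al. (2010) show that optimal prices have a different form when products are ordered by quality. In their $V$ model, a product's markup over the next lower product is determined by the total stock of that quality or better. They conclude that aggregate availability should drive pricing. Their analysis does not say how much revenue depends on this advice. Customers who substitute between products already transmit scarcity along the line, so well-designed individual rules might be nearly optimal.

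We measure how far their policy can be simplified in this direction. An *individual-inventory* (II) policy sets each price as a function of time and a nonincreasing function of the product's own stock. Our contributions are as follows.

First, we give a family of $V$ models on which every II policy loses $\Omega(n\log T)$, for $n$ between a constant and $T^{1/7}$. Optimal pricing stays within $\frac12(1+\log T)$ of the deterministic upper bound for every $n$. In this range, aggregation reduces the loss from demand uncertainty by a factor of order $n$. For $n\ge T^{1/6}$, every II policy loses $\Omega(T^{1/6})$.

Second, these bounds apply to greedy pricing from every separable, nondecreasing, concave value function approximation, however it is computed.

Third, we construct II policies that lose $O(n\log T)$ and $O(T^{1/4}\log T)$ on every instance with a fixed arrival probability. The first matches our lower bound. The second does not depend on $n$, and it uses only unit prices announced before the season.

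Section 2 reviews earlier work, and Section 3 formulates the problem. Sections 4 and 5 present the lower and upper bounds, and Section 6 concludes. The longer proofs follow the references.

## 2. Related Literature

The first related stream concerns exact solutions for ordered products. It goes back to the assignment problem of Derman et al. (1972). Gershkov and Moldovanu (2009), Akçay et al. (2010), and Stamatopoulos and Tzamos (2019) solve pricing versions, and the last of these establishes an equivalence with single-quality pricing. We study the best policy that cannot use the aggregate inventories on which these solutions rely.

The second stream studies simple policies. For a fixed number of products, Gallego and van Ryzin (1997) obtain $O(\sqrt T)$ loss with prices chosen in advance. Under regularity conditions, Jasin (2014) obtains $O(\log T)$ by re-solving, and Wang and Wang (2022) obtain constant loss against the optimal policy. Re-solving uses the whole inventory vector. Ma et al. (2021) analyze price calendars under much more general choice models than ours. For stationary demand, their guarantee is $1-1/e$ and improves as the smallest inventory grows. Separable approximations are developed by Zhang and Adelman (2009) and Meissner and Strauss (2012); Su et al. (2026) give a recent review. We know of no earlier lower bound for the whole II class, and no $o(\sqrt T)$ guarantee for calendars on arbitrary vertical product lines.

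Our methods draw on other fields. Bamieh et al. (2012) prove limits on local linear feedback in networks, whereas our policies may be nonlinear and time dependent. Lemma EC4 is a localized version of the "spread" argument that Paterson et al. (2009) devised for the maximum overhang problem; see also Florescu et al. (2018). We also use a sample-path coupling in the spirit of Mahajan and van Ryzin (2001), the influence bound for monotone functions (O'Donnell 2014), and a discrete comparison of forward and backward entropy (Föllmer 1985). The upper bound uses van der Corput's sequence and Koksma's inequality (Kuipers and Niederreiter 1974). We prove the versions we need.

## 3. Pricing with Individual and Aggregate Inventories

### 3.1. Formulation

A firm holds $\kappa_j$ units of product $j$, with qualities $0<q_1<\dots<q_n\le1$. We number products by increasing quality. Product $0$ is the no-purchase option, with $q_0=p_0=0$. Write $e_j$ for the $j$th unit vector, with $e_0=0$.

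Periods run backward, $t=T,\dots,1$. The inventory at the start of period $t$ is $x_t$, and the leftover $x_0$ is worthless. Prices lie in $[0,\infty]$, and a sold-out product has price $\infty$. In each period, independently, a customer arrives with probability $\lambda\in(0,1]$. Her type $\theta$ is uniform on $[0,1]$. She chooses $j$ to maximize $\theta q_j-p_j$, breaking ties toward higher quality. Let $V^*$ be the optimal expected revenue.

An **II policy** charges $f_{jt}(x_j)$ for product $j$ in period $t$, where each $f_{jt}$ is nonincreasing and $f_{jt}(0)=\infty$. The functions may depend on the instance in any way. Optimal prices are also nonincreasing in own stock (Akçay et al. 2010). If every $\kappa_j=1$, monotonicity is automatic, and II policies are exactly the price calendars.

### 3.2. A Deterministic Benchmark

At given prices, let $Q(\theta)$ and $U(\theta)$ be the quality chosen and the utility obtained by type $\theta$. The function $Q$ is nondecreasing, and $U(\theta)=\int_0^\theta Q$. For $z\in(0,1]$, let $A(z)=\Pr(Q(\theta)\ge z)$. The expected payment of an arriving customer is

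$$\int_0^1(\theta Q-U)\,d\theta=\int_0^1(2\theta-1)Q\,d\theta=\int_0^1A(1-A)\,dz. \tag{1}$$

Let $Y_t(z)$ be the number of units of quality at least $z$ in $x_t$, and let $A_t$ be the function $A$ in period $t$. Define

$$A^*(z)=\min\Big\{\frac{Y_T(z)}{\lambda T},\frac12\Big\},\qquad \bar V=\lambda T\int_0^1A^*(1-A^*)\,dz,\qquad \varepsilon_t=\int_0^1(A_t-A^*)^2dz.$$

The *loss* of a policy with expected revenue $R$ is $L=\bar V-R$. The next lemma applies standard single-product arguments at each quality level.

**Lemma 1.** *Every policy satisfies*

$$L=\lambda\sum_{t=1}^T\mathbb E\,\varepsilon_t+\int_0^1(1-2A^*(z))\,\mathbb E\,Y_0(z)\,dz. \tag{2}$$

*Moreover, $0\le\bar V-V^*\le\frac12(1+\log T)$.*

**Proof.** See Appendix EC.1.

## 4. Limits of Individual-Inventory Pricing

### 4.1. The Lower Bound

For positive integers $n$ and $\kappa$, the *uniform line* is the instance

$$q_j=j/n,\qquad \kappa_j=\kappa,\qquad \lambda=1/2,\qquad T=8n\kappa.$$

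With $\log^+=\max\{\log,0\}$, put

$$\Lambda(n,T)=\min\{n,T^{1/6}\}\,\big(1+\log^+(T/n^6)\big).$$

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, on every uniform line with $n\ge n_0$, every II policy satisfies*

$$V^*-R\ \ge\ c\,\Lambda(n,T).$$

*In particular, the gap is at least $\frac c7\,n\log T$ if $n\le T^{1/7}$, and at least $cT^{1/6}$ if $n\ge T^{1/6}$.*

**Proof.** See Appendix EC.2.

The proof follows the effect of one extra customer. Her purchase leaves the firm one unit short of some product. That product's price rises, a later customer switches, and the shortage passes to another product. A good policy sells almost everything with or without the extra customer, so the shortage must nearly always leave the middle of the line.

An II policy cannot steer it. Except at the top of the offered line, raising one price sends customers up and down in quality with mean displacement zero. The shortage therefore diffuses. Draining it by steps between neighbors takes a total demand response of order $n^3$ for each halving. An entropy inequality shows that a loss of $L$ pays for a response of only $O(n^2(L+1))$. Longer steps require gaps in the offered line, and these help only when $L=\Omega(T^{1/6})$.

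### 4.2. Separable Approximations

**Corollary 3.** *Suppose that in each period the firm maximizes expected current revenue plus a continuation value $\sum_jv_{jt}(x_j)$, where each $v_{jt}$ is nondecreasing and concave. Then the bound of Theorem 2 holds on the same instances.*

**Proof.** For products in stock, let $c_j=v_{jt}(x_j)-v_{jt}(x_j-1)\ge0$, and let $c_0=0$. By (1), the firm maximizes $\mathbb E[(2\theta-1)q_J-c_J]$, where $J$ is the customer's choice. The prices $p_j=(q_j+c_j)/2$ make every type maximize this expression pointwise. That maximizer is unique for almost every type, so all maximizing price vectors give the same choices and, by (1), the same revenue. By concavity, these prices form an II policy. ∎

The limitation thus comes from the form of the approximation, and no better fitting procedure can remove it.

## 5. Pricing with a Common Markdown

We next construct II policies for arbitrary instances. Each unit receives a *slot*, the period in which it is planned to sell. It carries a premium before its slot and a discount afterward.

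**Algorithm 4.**

*Step 1.* Retain the best $\min\{\sum_j\kappa_j,\lfloor\lambda T/2\rfloor\}$ units. Number them $i=1,2,\dots$ in order of their qualities $z_i$. Compute $A^*$ for these units, and let $p^*(z)=\int_0^z(1-A^*)$.

*Step 2.* Choose $\sigma$ and slots $s_i\in\{1,\dots,T\}$ by one of two rules.

- (a) Let $\sigma=T$. A product with $m$ retained units gets the slots $\lceil kT/m\rceil$, $k=1,\dots,m$.
- (b) Let $\sigma=T^{3/4}$ and $s_i=\lceil Tv_i\rceil$. Here $(v_i)=(\frac12,\frac14,\frac34,\frac18,\dots)$ is obtained by reflecting the binary digits of $i$ about the binary point.

*Step 3.* Let $G(t)=\log(1-e^{-(t+1)/\sigma})$. In period $t$, price unit $i$ at

$$p_i(t)=\big[\,p^*(z_i)-G(s_i)+G(t)\,\big]^+. \tag{3}$$

Each product sells its retained units in decreasing order of slot and is then withdrawn.

Each product thus sells its cheapest unit first, in an order that does not change over time. Hence Algorithm 4 is an II policy.

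**Theorem 5.** *For every instance with $T\ge5$, Algorithm 4 has loss at most $C_\lambda\,n\log T$ under rule (a), and at most $C_\lambda\,T^{1/4}\log T$ under rule (b). The constant $C_\lambda$ depends only on $\lambda$.*

**Proof.** See Appendix EC.3.

Since $V^*\le\bar V$, the best II policy on a uniform line with $n_0\le n\le T^{1/7}$ has optimality gap $\Theta(n\log T)$. When $\kappa=1$, the best calendar has a gap between orders $T^{1/6}$ and $T^{1/4}\log T$. The prices (3) are unit list prices with one common markdown, floored at zero. All feedback comes from customers substituting away from sold units.

## 6. Conclusions

Our results have three implications for the $V$ model.

(1) Aggregate inventories have a value that no II policy recovers. With $\lambda=1/2$, $T$ a multiple of $8n$, and $n_0\le n\le T^{1/7}$, their worst-case value is $\Theta(n\log T)$.

(2) A concave approximation that is separable by product misses a dependence that matters even in this exactly solvable model.

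(3) A firm that must commit to prices can still lose much less than $\sqrt T$ by pricing units individually.

We have not optimized constants, and we do not claim that either exponent $1/6$ or $1/4$ is sharp. The lower bound uses monotonicity in own stock. For products with several units, it remains open whether nonmonotone or history-dependent individual rules do better.

## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Sci.* 56(8) 1345–1361.

Bamieh, B., M. R. Jovanović, P. Mitra, S. Patterson. 2012. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Trans. Automatic Control* 57(9).

Derman, C., G. J. Lieberman, S. M. Ross. 1972. A sequential stochastic assignment problem. *Management Sci.* 18(7).

Florescu, L., Y. Peres, M. Z. Rácz. 2018. Optimal control for diffusions on graphs. *SIAM J. Discrete Math.* 32.

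Föllmer, H. 1985. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.

Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* 45(1).

Gershkov, A., B. Moldovanu. 2009. Dynamic revenue maximization with heterogeneous objects: A mechanism design approach. *Amer. Econom. J.: Microeconomics* 1(2).

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62(5).

Kuipers, L., H. Niederreiter. 1974. *Uniform Distribution of Sequences*. Wiley.

Ma, W., D. Simchi-Levi, J. Zhao. 2021. Dynamic pricing (and assortment) under a static calendar. *Management Sci.* 67(4).

Mahajan, S., G. van Ryzin. 2001. Stocking retail assortments under dynamic consumer substitution. *Oper. Res.* 49(3).

Meissner, J., A. Strauss. 2012. Network revenue management with inventory-sensitive bid prices and customer choice. *Eur. J. Oper. Res.* 216(2).

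O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Paterson, M., Y. Peres, M. Thorup, P. Winkler, U. Zwick. 2009. Maximum overhang. *Amer. Math. Monthly* 116(9).

Stamatopoulos, I., C. Tzamos. 2019. Design and dynamic pricing of vertically differentiated inventories. *Management Sci.* 65(9).

Su, Y., A. Désir, A. Parmentier. 2026. Scalable dynamic pricing of substitutable products through structure-guided policy learning. arXiv:2609.24605.

Wang, Y., H. Wang. 2022. Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* 70(6).

Zhang, D., D. Adelman. 2009. An approximate dynamic programming approach to network revenue management with customer choice. *Transportation Sci.* 43(3).

# Proofs of Statements

Symbols introduced in an appendix are local to it.

## EC.1. Proof of Lemma 1

We have $A^*(1-A^*)-A(1-A)=(A-A^*)^2+(1-2A^*)(A^*-A)$ and $\lambda\sum_t\mathbb EA_t=Y_T-\mathbb EY_0$. Also, $\lambda TA^*=Y_T$ wherever $A^*\ne1/2$. Summing (1) gives (2), and hence $V^*\le\bar V$.

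Now set $A_t=\min\{Y_t/(\lambda t),1/2\}$ and $p_j=\int_0^{q_j}(1-A_t)$. These prices induce $A_t$ and give no demand to sold-out products. Let $\phi(v)=v(1-v/\lambda)$ for $v\le\lambda/2$, and $\phi(v)=\lambda/4$ otherwise. This function is nondecreasing, and its derivative is $(2/\lambda)$-Lipschitz.

Fix $z$ and put $v_t=Y_t(z)/t$. Level $z$ earns $\phi(v_t)$ in period $t$. For $t\ge2$, given $x_t$, the variable $v_{t-1}$ has mean at least $v_t$ and variance at most $\lambda/(2(t-1)^2)$. Therefore

$$\phi(v_t)+(t-1)\,\mathbb E[\phi(v_{t-1})\mid x_t]\ge t\phi(v_t)-\frac1{2(t-1)}.$$

Telescoping and integrating over $z$ gives revenue at least $\bar V-\frac12(1+\log T)$. ∎

## EC.2. Proof of Theorem 2

Fix an II policy on a uniform line. The letters $c,C$ denote positive absolute constants that may change from line to line. We take $n_0$ large, so $T\ge8n$ is also large.

On *layer* $j$, the interval $((j-1)/n,j/n]$, we have $A^*=(n-j+1)/(4n)\le1/4$. Let $W=\int_0^1Y_0$ be the total quality of the leftover units, and let $\ell=L+1$. By (2),

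$$\sum_t\mathbb E\,\varepsilon_t\le2\ell,\qquad \mathbb EW\le2\ell. \tag{4}$$

### Removing one unit

Fix a period and a state $x$. Let $\alpha_j(x)$ be the probability that product $j$ sells in this period, and $\alpha_0(x)$ the probability of no sale. Product $j\ge1$ is *active* if the interval $I$ of types choosing it has length $\omega>0$. For an active product, define:

- $b(\theta)=U(\theta;x)-U(\theta;x-e_j)\ge0$ and $h=\max b$;
- $\xi=Q(\theta;x-e_j)-q_j$, with $\theta$ uniform on $I$;
- $r=1-\alpha_j(x-e_j)/\alpha_j(x)=\Pr(\xi\ne0)$;
- $g=\max\{q_j-q^-,\,q^+-q_j\}$, where $q^-$ and $q^+$ are the nearest active qualities below and above $q_j$, taken as $0$ and $1$ if there are none.

An active product $j<n$ is *regular* if $j+1$ is active and either $j=1$ or $j-1$ is active. The other active products $j<n$ are *irregular*.

**Lemma EC1.** *For each active $j<n$, replacing $\xi$ by $1-q_j$ with a suitable independent probability gives a mean-zero variable $\hat\xi$. With $d=\mathbb E|\hat\xi|$, the following hold.*

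*(a) $|\hat\xi|\le g$, $\ d\le2h/\omega$, and $\int_0^1b^2\ge\omega h^2/3$.*

*(b) If $j$ is regular, then $\hat\xi=\xi\in\{0,\pm1/n\}$. Hence $d=r/n$ and $\mathbb E\hat\xi^2=r/n^2$.*

*(c) The sum of $g^3$ over irregular products is at most $C\varepsilon_t$.*

**Proof.** Passing from $x$ to $x-e_j$ can only raise the price of $j$, and changes no other price. So types outside $I$ keep their choices. Since $Q$ is monotone, $q_j+\xi\in[q^-,q^+]$.

On $I$, the function $b$ is concave with $b'=-\xi$. It vanishes at the left end of $I$. It also vanishes at the right end unless that end is $1$, in which case $q^+=1$. Hence $\mathbb E\xi^-=h/\omega$ and $\mathbb E\xi\le0$, with equality whenever a higher product is active.

Choose the replacement probability to make the mean zero. Then $|\hat\xi|\le g$ and $d=2\mathbb E\hat\xi^-\le2h/\omega$. By concavity, $b$ dominates a triangle of base $\omega$ and height $h$. This proves (a) and (b).

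For (c), consider a maximal run of $k\ge1$ inactive products. If an active product lies just above the run, then $A$ is constant on the $k+1$ layers of the run and that product. Otherwise $A=0$ on the top $k$ layers. Since $A^*$ changes by $1/(4n)$ per layer, these layers contribute at least $c((k+1)/n)^3$ to $\varepsilon_t$ in either case. Different runs use disjoint layers. Each irregular product borders a run with $g\le(k+1)/n$, and each run borders at most two active products. ∎

### The cost of responding to inventory

Let $r_t$ be the value of $r$ for the product sold in period $t$, with $r_t=0$ if nothing sells.

**Lemma EC2.** $\sum_t\mathbb E\,r_t\le Cn^2\ell$.

**Proof.** Put $\alpha_j^*=1/(8n)$ for $j\ge1$ and $\alpha^*_0=7/8$. Define

$$\chi_t=\mathbb E\sum_{j=0}^n\frac{(\alpha_j(x_t)-\alpha_j^*)^2}{\alpha_j^*}.$$

Write $A^{(j)}$ for the value of $A_t$ on layer $j$, with $A^{(n+1)}=0$. Then $\alpha_j=(A^{(j)}-A^{(j+1)})/2$ for $j\ge1$, and $\alpha_0=1-A^{(1)}/2$. It follows that $\chi_t\le9n^2\,\mathbb E\varepsilon_t$.

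Let $\rho$ and $\rho'$ be the laws of $x_t$ and $x_{t-1}$ on $\mathbb Z^n$. For $j\ge1$, set $\alpha_j=0$ at infeasible states, and put $\gamma_j=\alpha_j-\alpha_j^*$ and $\delta_j(x)=\sqrt{\rho(x)}-\sqrt{\rho(x+e_j)}$. Summation by parts gives

$$\mathbb E\,r_t=\sum_{j\ge1,\,x}\gamma_j(x)\,[\rho(x)-\rho(x+e_j)]=\sum_{j\ge1,\,x}\big(2\gamma_j\delta_j\sqrt\rho-\gamma_j\delta_j^2\big).$$

Use $2\gamma_j\delta_j\sqrt\rho\le\gamma_j^2\rho/\alpha_j^*+\alpha_j^*\delta_j^2$ and $-\gamma_j\le\alpha_j^*$ to obtain

$$\mathbb E\,r_t\le\chi_t+2\mathcal I_t,\qquad \mathcal I_t=\sum_{j\ge1,\,x}\alpha_j^*\,\delta_j(x)^2. \tag{5}$$

Consider three probability laws on $\mathbb Z^n\times\{0,\dots,n\}$:

$$P(x,j)=\rho(x)\alpha_j(x),\qquad P_1(x,j)=\rho(x)\alpha_j^*,\qquad P_2(x,j)=\rho'(x-e_j)\alpha_j^*.$$

Let $\mathsf H$ denote entropy, and put $\Delta_t=\mathsf H(x_{t-1})-\mathsf H(x_t)$. Relative entropy is at most the chi-square divergence, so $\mathrm{KL}(P\|P_1)\le\chi_t$. By definition, $\mathrm{KL}(P\|P_2)=\mathrm{KL}(P\|P_1)+\Delta_t$. Since $\|\sqrt P-\sqrt{P_i}\|_2^2\le\mathrm{KL}(P\|P_i)$,

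$$\sum_{j=0}^n\alpha_j^*\big\|\sqrt{\rho(\cdot+e_j)}-\sqrt{\rho'}\big\|_2^2=\|\sqrt{P_1}-\sqrt{P_2}\|_2^2\le4\chi_t+2\Delta_t .$$

Bound each $\|\delta_j\|_2$ by the triangle inequality through $\sqrt{\rho'}$. Because $\sum_{j\ge1}\alpha_j^*\le\alpha_0^*$, the quantity $\mathcal I_t$ is at most twice the left side. Thus (5) gives $\mathbb Er_t\le17\chi_t+8\Delta_t$.

The terms $\Delta_t$ sum to $\mathsf H(x_0)$. Comparing each coordinate with the law $k\mapsto2^{-k-1}$ gives $\mathsf H(x_0)\le n+\mathbb E\|x_0\|_1\le n+n\mathbb EW$. Now apply (4). ∎

### One extra customer

Let $N=(N_t)$ be the arrival indicators. Draw a type $\theta_t$ in every period, whether or not a customer arrives. Let $\tau$ be an independent uniform period. The *shadow system* uses the same policy and types, but has $N_\tau$ set to $1$.

Suppose $N_\tau=0$. For $t<\tau$, the shadow inventory is then $x_t-e_{Z_t}$ for some $Z_t\in\{0,\dots,n\}$. Indeed, $Z_{\tau-1}$ is the choice of type $\theta_\tau$, and later periods fall into two cases.

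- If $Z_t=0$, or the actual system does not sell product $Z_t$, both systems make the same sale. Then $Z_{t-1}=Z_t$.
- If the actual system sells product $Z_t\ge1$, then $Z_{t-1}$ is the shadow customer's choice.

In particular, for fixed types, every $x_t$ is coordinatewise nonincreasing in $N$.

Let $\mathcal E$ be the event that $N_\tau=0$ and $\big||N|-T/2\big|\le\sqrt T$, where $|N|=\sum_tN_t$. Chebyshev's inequality gives $\Pr(\mathcal E)\ge1/4$. Write $U_t$ and $\tilde U_t$ for the utility functions of the two systems.

**Lemma EC3.** *Both $\mathbb E[1_{\mathcal E}\,q_{Z_0}]$ and $\mathbb E\big[1_{\mathcal E}\sum_t\int_0^1(U_t-\tilde U_t)^2\big]$ are at most $C\ell/\sqrt T$.*

**Proof.** Let $\phi$ be a nonincreasing function of $N$, and let $\phi_k=\mathbb E[\phi\mid|N|=k]$. The sequence $\phi_k$ is nonincreasing. Let $k_1,\dots,k_2$ be the integers within $\sqrt T$ of $T/2$.

Given $|N|=k$ and $N_\tau=0$, the actual and shadow arrival vectors are uniform among vectors with $k$ and $k+1$ ones, respectively. Since $\Pr(|N|=k)\le T^{-1/2}$,

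$$\mathbb E\big[1_{\mathcal E}(\phi(N)-\phi(N+e_\tau))\big]\le T^{-1/2}(\phi_{k_1}-\phi_{k_2+1})\le CT^{-1/2}\,\mathbb E|\phi|. \tag{6}$$

For the last step, monotonicity gives $\phi_{k_1}\Pr(|N|\le k_1)\le\mathbb E|\phi|$ and $-\phi_{k_2+1}\Pr(|N|>k_2)\le\mathbb E|\phi|$. Both probabilities are bounded below by the central limit theorem.

Apply (6) with the types fixed, and then average over them. Taking $\phi=W$ proves the first claim.

For the second, note that $U_t(\theta)=\int_0^1(\theta-1+A_t(z))^+dz$. Define $U^*$ in the same way from $A^*$, so that $|U_t-U^*|\le\sqrt{\varepsilon_t}$. Take $\phi=\psi(U_t(\theta)-U^*(\theta))$, where $\psi(v)=v|v|$. This is nonincreasing in $N$, and $\mathbb E|\phi|\le\mathbb E\varepsilon_t$. For $v\ge v'$ we have $(v-v')^2\le2(\psi(v)-\psi(v'))$. Integrate (6) over $\theta$, sum over $t$, and use (4). ∎

### Moving mass

For a finitely supported probability measure $\pi$ on $[0,1]$, define its *potential*

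$$F(z)=\int(\min\{z,y\}-zy)\,\pi(dy).$$

This function is concave and piecewise linear, and it vanishes at $0$ and $1$. Its slopes lie in $[-1,1]$ and drop by $\pi(\{y\})$ at each interior point $y$. Also, $\int_0^1F=\frac12\int y(1-y)\,d\pi$.

A *move* takes the mass $m$ at an interior point $y$ and redistributes it according to the law of $y+\hat\xi\in[0,1]$, where $\hat\xi$ has finite support and mean zero. Put $d=\mathbb E|\hat\xi|$. The move replaces $F$ by $F-m\beta$, where

$$\beta(z)=\min\{z,y\}-\mathbb E\min\{z,y+\hat\xi\}\ge0,\qquad \max\beta=\beta(y)=\frac d2,\qquad\int_0^1\beta=\frac{\mathbb E\hat\xi^2}2. \tag{7}$$

**Lemma EC4.** *Consider a sequence of moves that starts with $\max F\le M$. Those moves made at points where both one-sided slopes of the current potential lie in $[-H,H]$ satisfy $\sum m^2d\le16HM$.*

**Proof.** Let $\Psi$ be the convex function with $\Psi(0)=0$ and $\Psi'(s)=\max\{-H,\min\{s,H\}\}$. Put $\mathcal K(F)=\int_0^1\Psi(F')\ge0$. Initially, $\mathcal K\le H\int|F'|\le2HM$.

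For potentials $F_2\le F_1$, convexity and integration by parts give

$$\mathcal K(F_1)-\mathcal K(F_2)\ge\sum_z(F_1-F_2)(z)\,\big[\Psi'(F_2'(z-))-\Psi'(F_2'(z+))\big].$$

The sum runs over the corners of $F_2$, and every term is nonnegative. So no move increases $\mathcal K$.

Split a qualifying move into two halves. The intermediate potential $F-m\beta/2$ lies $md/4$ below $F$ at $y$, and its slope drops there by at least $m/2$. Since $\beta$ peaks at $y$, its one-sided slopes at $y$ lie between those of $F$. The first half therefore lowers $\mathcal K$ by at least $m^2d/8$, and the second does not raise it. ∎

### Completing the proof

We claim that, for a sufficiently small absolute constant $c_0\le1$,

$$\ell\le c_0T^{1/6}\quad\Longrightarrow\quad\ell\ge c\,n\log(T/\ell^6). \tag{8}$$

Assume $\ell\le c_0T^{1/6}$.

*Step 1: The shortage defines a sequence of moves.* Let $\mathcal H_t$ record $\tau$, all of $N$, and the actual sales made before period $t$. Work on the event $\mathcal E$.

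Given $\mathcal H_{\tau-1}$, the type $\theta_\tau$ is uniform. For $t<\tau$, given $\mathcal H_t$, the type $\theta_t$ is uniform and independent of $Z_t$. If product $j$ sells in period $t$, the conditional law of $q_{Z_t}$ is therefore updated by displacing its atom at $q_j$ by $\xi$. If nothing sells, the law is unchanged.

Let $\pi_{\tau-1}$ be the conditional law of $q_{Z_{\tau-1}}$. For each later sale of a product $j<n$, obtain $\pi_{t-1}$ from $\pi_t$ by the move at $q_j$ with the displacement $\hat\xi$ of Lemma EC1. Otherwise set $\pi_{t-1}=\pi_t$. Call the move regular or irregular according to $j$. This recursion differs from the true one only by sending mass to $1$ and holding it there. By induction,

$$\pi_t(\{q_j\})\le\Pr(Z_t=j\mid\mathcal H_t)\qquad(1\le j<n). \tag{9}$$

*Step 2: Selecting one path.* Some outcome in $\mathcal E$ satisfies all of

$$\varepsilon_\tau\le\frac{C\ell}T,\qquad \int y(1-y)\,d\pi_0\le\frac{C\ell}{\sqrt T},\qquad\sum_{\text{moves}}mh^2\le\frac{C\ell}{\sqrt T},$$

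$$\sum_{\text{irregular moves}}\frac{g^3}\omega\le C\ell,\qquad\sum_{\text{regular moves}}r\le Cn^2\ell. \tag{10}$$

To see this, first check that each bound holds in expectation after multiplying by $1_{\mathcal E}$. The first follows from (4), and the second from (9) and Lemma EC3. Given $\mathcal H_t$, an active product sells with probability at most $\omega$. The third bound then follows from (9), Lemma EC1(a) and Lemma EC3, and the fourth from Lemma EC1(c) and (4). The fifth is Lemma EC2.

Now multiply the constants by $24$. By Markov's inequality, the five failure events have total probability at most $5/24<\Pr(\mathcal E)$. Fix an outcome satisfying (10). The rest of the argument is deterministic.

*Step 3: Irregular moves achieve little.* Track $a=\int_{1/4}^{3/4}F$, which never increases. Concavity gives $\max F\le8a$. Initially,

$$\int_0^1F=\frac12\int_0^1(1-2z)A_\tau(z)\,dz\ge\frac12\Big(\frac{1-n^{-2}}{24}-\sqrt{\varepsilon_\tau}\Big)\ge\frac1{100},$$

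so $a_{\rm init}\ge1/800$.

Put $\zeta=(\ell^6/T)^{1/10}$. Lemma EC4 with $H=M=1$ gives $\sum m^2d\le16$ over all moves. By Lemma EC1(a),

$$(m^2d)^2\,(g^3/\omega)^2\,(mh^2)\ge m^5d^4g^6/4\ge(mgd)^5/4.$$

By (7), a move lowers $a$ by at most $mgd/2$. Hölder's inequality and (10) therefore bound the total decrease from irregular moves by

$$C\Big(\sum m^2d\Big)^{2/5}\Big(\sum g^3/\omega\Big)^{2/5}\Big(\sum mh^2\Big)^{1/5}\le C_1\zeta,$$

where the sums run over irregular moves. Since $\ell/\sqrt T\le\zeta$, we can enlarge the absolute constant $C_1$ so that the final value of $a$ is also at most $C_1\zeta$.

Set $k=\log\big(a_{\rm init}/(2C_1\zeta)\big)$. For $c_0$ small enough,

$$k\ge\max\big\{2,\ \tfrac1{20}\log(T/\ell^6)\big\}.$$

*Step 4: Regular moves are expensive.* Consider only the moves that start with $a>2C_1\zeta$. Let $\vartheta$ be the fraction of $a$ that a move removes. The irregular ones have $\sum\vartheta\le1/2$.

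Call a regular move *central* if it is made at $y\in[1/8,7/8]$. Other regular moves have $\vartheta=0$, because their $\beta$ is supported within $1/n$ of $y$. A central move has $my(1-y)\le F(y)\le8a$, so $m\le74a$ and

$$\vartheta\le\frac{mr}{2n^2a}\le\frac12.$$

The moves under consideration reduce $\log a$ by at least $k$, and $-\log(1-\vartheta)\le2\vartheta$. Hence the central ones have $\sum\vartheta\ge(k-1)/2\ge k/4$.

Divide the moves into at most $2k$ consecutive phases, in each of which $a$ starts in a range $(a'/2,a']$. Within a phase, $\max F\le8a'$, and the slopes at central points are at most $64a'$ in absolute value. Lemma EC4 bounds the sum of $m^2d/a^2$ over the phase's central moves by $C$. Since $d=r/n$, the central moves of all phases satisfy $\sum m^2r/a^2\le Cnk$. By Cauchy–Schwarz and (10),

$$\frac k4\le\frac1{2n^2}\Big(\sum\frac{m^2r}{a^2}\Big)^{1/2}\Big(\sum r\Big)^{1/2}\le C\sqrt{k\ell/n}.$$

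Thus $\ell\ge cnk$, which proves (8).

*Step 5: Conclusion.* We show that $\ell\ge c\Lambda$. If $\ell>c_0T^{1/6}$, this holds because $\Lambda\le3T^{1/6}$. Otherwise put $v=\ell/n$. Then (8) gives both $v\ge c$ and $v\ge c\log(T/n^6)-6c\log v$. Since $\log v\le v$, we again obtain $\ell\ge c\Lambda$.

By Lemma 1, $V^*-R\ge c\Lambda-1-\frac12(1+\log T)$. If $n\le T^{1/12}$, then $\Lambda\ge\frac n2\log T$. Otherwise $\Lambda\ge T^{1/12}$. For $n_0$ large, the subtracted terms are therefore at most $c\Lambda/2$. ∎

## EC.3. Proof of Theorem 5

Here $C$ may depend on $\lambda$. Step 1 of the algorithm lowers $\lambda TA^*$ by at most $1$ at each $z$, so it lowers $\bar V$ by at most $1$. We may therefore assume that there are at most $\lambda T/2$ units. Then $A^*=Y_T/(\lambda T)$. Note that $\sigma\ge3$.

*Step 1: Blocks of units.* A set $B$ of units has *discrepancy at most $\Delta$* if

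$$\big|\#\{i\in B:s_i\le y\}-|B|y/T\big|\le\Delta\qquad\text{for all }y\in[0,T].$$

For each $t$, we partition the units into at most $K_t$ blocks of consecutive units, with three properties:

- Each block has discrepancy at most $\Delta$.
- Each block has a single quality or at most $\lambda T\eta_t$ units.
- Each set $\{i:z_i\ge z\}$ has discrepancy at most $\Delta'$.

Under rule (a), use the products as blocks. Then $K_t=\min\{n,T\}$, $\Delta=2$, $\Delta'=2n$, and $\eta_t=0$.

Under rule (b), any run of consecutive indices splits into $O(\log T)$ aligned dyadic runs. Such a run of length $2^k$ has one point $v_i$ in each dyadic interval of length $2^{-k}$. So every run has discrepancy at most $\Delta=\Delta'=C\log T$. For any $K_t\ge1$, nearly equal blocks then satisfy the three properties with $\eta_t=1/K_t$.

*Step 2: Discounts.* Let $S_t$ be the set of unsold units. Define

$$\delta_i(t)=G(s_i)-G(t),\qquad d_i(t)=p^*(z_i)-p_i(t)=\min\{\delta_i(t),p^*(z_i)\},$$

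$$P_t(z)=\max_{\theta\in[0,1]}\{\theta z-U_t(\theta)\}=\int_0^z(1-A_t),\qquad D_t=p^*-P_t.$$

Then $D_t'=A_t-A^*$. Hence $-1/2\le D_t\le1$ and $|D_t|\le\int|D_t'|\le\sqrt{\varepsilon_t}$. We claim that

$$d_i(t)\le D_t(z_i)\ \text{ for } i\in S_t,\qquad d_i(t)\ge D_t(z_i)\ \text{ for }i\notin S_t. \tag{11}$$

An unsold unit satisfies $\theta z_i-p_i(t)\le U_t(\theta)$ for all $\theta$. This gives the first inequality, with equality if some type chooses the unit.

Suppose instead that unit $i$ sold in period $t'>t$. Since then, no price has fallen by more than $u=G(t')-G(t)$, so $U_t\le U_{t'}+u$. Together with $P_t\ge0$, this gives $P_t(z_i)\ge[p_i(t')-u]^+=p_i(t)$, as claimed.

By the equality case, the expected discount granted in period $t$, given $S_t$, is

$$\lambda\int_0^1D_t(Q(\theta))\,d\theta=\lambda\int_0^1D_t'A_t=\lambda\varepsilon_t+\frac1T\sum_iD_t(z_i). \tag{12}$$

*Step 3: Deviation from the plan.* Define

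$$\Phi_t=\sum_i\big(1\{i\in S_t\}-1\{s_i\le t\}\big)\,d_i(t).$$

Every term is nonnegative, and $\Phi_T=0$. Since $G(1)-G(0)\ge1/2$, we have $d_i(0)\ge p^*(z_i)/2$. The last term of (2) is at most $\mathbb E\sum_{i\in S_0}p^*(z_i)$, so

$$L\le\lambda\sum_t\mathbb E\varepsilon_t+2\,\mathbb E\Phi_0. \tag{13}$$

Let $X_t=Y_t-(t/T)Y_T$, so that $X_T=0$. The increment $X_{t-1}-X_t$ is bounded by $1$ in absolute value and has conditional mean $-\lambda D_t'$. By (11), the discrepancy bound $\Delta'$, and $|D_t'|\le1$,

$$\int_0^1X_tD_t'=\sum_i\big(1\{i\in S_t\}-t/T\big)D_t(z_i)\ge\Phi_t-\Delta'.$$

Therefore $0\le\mathbb E\int X_0^2\le\sum_t(1+2\lambda\Delta'-2\lambda\mathbb E\Phi_t)$, and

$$\sum_{t=1}^T\mathbb E\Phi_t\le CT\Delta'. \tag{14}$$

*Step 4: The drift of $\Phi$.* Fix $t\ge1$, and drop it from the notation for $D$, $\delta_i$ and $d_i$. Put $\gamma=G(t)-G(t-1)$. From $G'(t)=1/[\sigma(e^{(t+1)/\sigma}-1)]$, we obtain

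$$G'(t)\le\frac1t,\qquad 1\le\frac\gamma{G'(t)}\le1+\frac2t+\frac2\sigma\le4. \tag{15}$$

Let $\iota_i=1\{i\in S_t,\ p_i(t)>0\}-1\{s_i\le t\}$. Selling unit $i$ subtracts $d_i$ from $\Phi$. Advancing time raises each discount by at most $\gamma$. The increase is zero if the price is already zero, and exactly $\gamma$ if $s_i<t$. At most $CK_t\Delta$ units have $s_i=t$. So (12) gives

$$\mathbb E[\Phi_{t-1}-\Phi_t\mid S_t]\le\gamma\sum_i\iota_i+CK_t\Delta G'(t)-\lambda\varepsilon_t-\frac1T\sum_iD(z_i). \tag{16}$$

To bound the first term, let $w=e^G$ and $f(s)=w'(s)/w(t)$. The function $f$ is positive and decreasing. Since $w'=(1-w)/\sigma$,

$$G'(t)=f(s)+\big(e^{G(s)-G(t)}-1\big)/\sigma. \tag{17}$$

If $\iota_i=1$, then $d_i=\delta_i\in(0,1)$. If $\iota_i=-1$, then $d_i=\delta_i\le0$ and the unit has been sold. In both cases, $\iota_i(e^{\delta_i}-1)$ is at most twice the unit's term in $\Phi_t$. Hence

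$$G'(t)\sum_i\iota_i\le\sum_i\iota_if(s_i)+2\Phi_t/\sigma. \tag{18}$$

For a block $B$, let $D_B=\max_{i\in B}D(z_i)$. Let $y_B$ be the largest $y\in[0,T]$ with $G(y)-G(t)\le D_B$. It exists because $G(0)-G(t)\le-1/2\le D_B$. By (11), every $i\in B$ satisfies $\iota_i\le1\{s_i\le y_B\}-1\{s_i\le t\}$.

Between $t$ and $y_B$, (17) gives $f\le G'(t)+\sqrt{\varepsilon_t}/\sigma$. Integration by parts against the discrepancy bound yields

$$\sum_{i\in B}\iota_if(s_i)\le\frac{|B|}T\int_t^{y_B}f+2\Delta\big(G'(t)+\sqrt{\varepsilon_t}/\sigma\big).$$

The signed integral equals $w(y_B)/w(t)-1$, which is at most $e^{D_B}-1\le D_B+D_B^2\le D_B+\varepsilon_t$. The quality ranges of the blocks have disjoint interiors, and $\sum_B|B|\le\lambda T/2$. Therefore

$$\sum_B\frac{|B|}T(D_B+\varepsilon_t)\le\frac1T\sum_iD(z_i)+\frac{\lambda\varepsilon_t}2+\lambda\eta_t\sqrt{\varepsilon_t}.$$

The first two terms on the right sum to at most $1$. Substituting in (18) and multiplying by $\gamma/G'(t)$, we get from (15)

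$$\gamma\sum_i\iota_i\le\frac1T\sum_iD(z_i)+\frac{\lambda\varepsilon_t}2+C\Big[\frac1t+\frac{1+\Phi_t}\sigma+K_t\Delta G'(t)+\Big(\eta_t+\frac{K_t\Delta}\sigma\Big)\sqrt{\varepsilon_t}\Big].$$

Insert this in (16). The term containing $\sqrt{\varepsilon_t}$ is at most $\lambda\varepsilon_t/4+C\eta_t^2+C(K_t\Delta/\sigma)^2$, which leaves a net term $-\lambda\varepsilon_t/4$. Summing over $t$ and applying (13) and (14) gives

$$L\le C\Big[\log T+\frac{T\Delta'}\sigma+\sum_{t=1}^T\Big(K_t\Delta G'(t)+\frac{K_t^2\Delta^2}{\sigma^2}+\eta_t^2\Big)\Big]. \tag{19}$$

*Step 5: The two rules.* Under rule (a), $G'(t)\le1/t$ and (19) give $L\le Cn\log T$.

Under rule (b), take

$$K_t=\Big\lceil\min\big\{G'(t)^{-1/3},\ T^{3/8}(\log T)^{-1/2}\big\}\Big\rceil.$$

Since

$$\sum_tG'(t)^{2/3}\le\int_0^\infty\big[\sigma(e^{s/\sigma}-1)\big]^{-2/3}ds\le C\sigma^{1/3}=CT^{1/4},$$

each term of (19) is $O(T^{1/4}\log T)$. ∎
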